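# The Limits of Complexity Separation for Hölder-Smooth Minimax Optimization with Bilinear Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x)+\langle y,\mathbf Bx\rangle-g(y)$ on bounded convex sets, where $f$ and $g$ are convex with Hölder continuous (sub)gradients. The sliding method of Nguyen and Gasnikov gives separate budgets $N_f,N_g,N_B$ to the two function oracles and the coupling, in terms of the size of the domain. We ask how far these budgets can be reduced when the starting point is known to be closer to a saddle point. We determine the minimax primal–dual gap up to absolute constants, for all budgets, Hölder exponents, domain radii and initial distances. The lower bounds hold for randomized methods with arbitrary queries in sufficiently high dimension.

The answer shows that complexity separation can fail. Take Lipschitz gradients, unit constants, domains of radius one, and a dual starting point within $\sqrt\varepsilon$ of the solution. One method reaches gap $\varepsilon$ with $N_f=O(\varepsilon^{-1/2})$ and another with $N_g=O(\varepsilon^{-1/4})$, but every method needs $N_fN_g=\Omega(1/\varepsilon)$. We attain the whole trade-off curve and extend the characterization to unbiased function oracles with bounded variance.

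## 1 Introduction

The subject of this paper is the problem

$$
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\;F(x,y)=f(x)+\langle y,\mathbf Bx\rangle-g(y),\tag{1}
$$

where $\mathcal X,\mathcal Y$ are compact convex sets, $\|\mathbf B\|\le L$, and the convex functions $f,g$ have Hölder (sub)gradients with parameters $(\nu_x,H_x)$ and $(\nu_y,H_y)$. The three terms can have very different evaluation costs, so their oracle calls are counted separately. Without strong convexity, Nguyen and Gasnikov (2026) reach primal–dual gap $\varepsilon$ with

$$
N_f\lesssim\Big(\frac{H_x\Omega^{(1+\nu_x)/2}}{\varepsilon}\Big)^{\frac2{1+3\nu_x}},\qquad
N_g\lesssim\Big(\frac{H_y\Omega^{(1+\nu_y)/2}}{\varepsilon}\Big)^{\frac2{1+3\nu_y}},\qquad
N_B\lesssim\frac{L\Omega}{\varepsilon}.
$$

Here $\Omega$ is the squared radius of the domain around the starting point. Each count involves the regularity of one term only. They leave lower bounds for heterogeneous exponents to future work.

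The domain is often much larger than the distance to a solution. This happens after a warm start, or when a dual set is made large on purpose, as in an exact penalty. We therefore distinguish the domain radii $D_x,D_y$ from known bounds $R_x\le D_x$ and $R_y\le D_y$ on the initial distances. We determine how much this information saves, and whether all three oracles can obtain their savings at once.

### 1.1 Main Contributions

**Minimax rate for three budgets.** Theorem 4.1 gives the best dimension-independent guarantee on the gap as an explicit function of $(N_f,N_g,N_B)$. It holds up to absolute constants, uniformly in $\nu_x,\nu_y\in[0,1]$. The upper bound is deterministic and uses the problem parameters, including $R_x$ and $R_y$. The lower bound covers all randomized methods.

**Failure of separation.** For sufficiently small $\varepsilon$, Corollary 4.2 describes all budgets that guarantee gap $\varepsilon$. If $D_x/R_x=D_y/R_y$, the three counts improve simultaneously. If $D_y/R_y$ is much larger and $\nu_y>0$, the two gradient counts can obey a product inequality. A method that is optimal in $N_f$ may then need the optimal value of $N_g$ raised to the power $1+\nu_y$.

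**Stochastic oracles.** Theorem 4.3 gives the minimax rate for unbiased function oracles with bounded variance and exact matrix products. Noise in the oracle of $f$ can increase the required number of exact calls to $g'$.

The lower bound hides a single direction behind two independent chains, one in $f$ and one in $g$. Finishing either chain reveals the direction, and an accurate output requires it. The chains have the same depth in function value. As a result, a larger budget for $f$ forces the adversary to use a shallower chain in $g$ as well.

### 1.2 Related Work

**Complexity separation.** Gradient sliding is due to Lan (2016), and Lan and Ouyang (2021) extended it to variational inequalities. Borodich et al. (2025) obtained simultaneously optimal counts for smooth bilinear problems that admit linear convergence. Nguyen and Gasnikov (2026) extended their recursive method to Hölder and stochastic oracles, and we use that extension as a subroutine. For strongly convex–strongly concave problems, Nguyen et al. (2026) treat several blocks. Podlipnova et al. (2026) attain three individual lower bounds at once for nonlinear coupling. We know of no published lower bound that ties the two function oracles of (1) together.

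**Initial distance and domain size.** Luo et al. (2026) price the two partial gradients separately and restrict the gap to balls whose radii are the distance bounds. This corresponds to $R_x=D_x$ and $R_y=D_y$. Liu and Orabona (2022) obtain initialization-dependent gap bounds under additional curvature assumptions. The scaling $R^\nu D$ in our individual counts is the Hölder analogue of the familiar scaling for making gradients small (Nesterov, 2012).

**Lower-bound techniques.** Our chains are the max-type functions of Nemirovsky and Yudin (1983). We smooth them as in Guzmán and Nemirovski (2015), and randomize them in the spirit of Woodworth and Srebro (2016) and Diakonikolas and Guzmán (2020). The matrix-vector bound is due to Nemirovsky (1992) for deterministic methods; see also Ouyang and Xu (2021). We include a randomized proof based on independent rotations of layers, a device also used by Podlipnova et al. (2026). Oracles that reveal information with small probability appear in Arjevani et al. (2023). The new element is the gate that lets two chains protect the same direction.

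**Paper organization.** Section 2 fixes the model, Section 3 gives the algorithm, and Section 4 states the minimax rates. The appendices contain the proofs.

## 2 Definitions and Notations

Norms are Euclidean, and the starting point is the origin. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, independent even of the Hölder exponents.

**Definition 1.** A finite convex function $p$ is *$(\nu,H)$-Hölder on $\mathcal U$* if $\|p'(u)-p'(v)\|\le H\|u-v\|^\nu$ for all $u,v\in\mathcal U$ and all choices of subgradients. We read $0^0$ as $1$.

Fix $\nu_x,\nu_y\in[0,1]$, constants $H_x,H_y,L>0$, and radii $0<R_q\le D_q$ for $q\in\{x,y\}$.

**Assumption 2.1.**

1. The sets $\mathcal X,\mathcal Y$ are closed and convex, contain the origin, and lie in the centered balls of radii $D_x,D_y$.
2. The functions $f,g$ are finite and convex. They are $(\nu_x,H_x)$-Hölder on $\mathcal X$ and $(\nu_y,H_y)$-Hölder on $\mathcal Y$, respectively. Moreover, $\|\mathbf B\|\le L$.
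3. Problem (1) has a saddle point with $\|x^*\|\le R_x$ and $\|y^*\|\le R_y$.

**Definition 2.** A *method* knows the parameters and the sets. It makes at most $N_f$ calls to $f$, at most $N_g$ calls to $g$, and at most $N_B$ products with $\mathbf B$ or $\mathbf B^\top$. Its queries are arbitrary and may be adaptive and random. It returns $(\hat x,\hat y)\in\mathcal X\times\mathcal Y$. Throughout, $N_f,N_g,N_B\ge16$.

An *exact* call returns the function value and a subgradient. A *stochastic* call returns only a random vector. Its conditional mean is a measurably selected subgradient, and its conditional variance is at most $\sigma_x^2$ for $f$ and $\sigma_y^2$ for $g$. For exact oracles we set $\sigma_x=\sigma_y=0$.

Let $F^*$ be the saddle value and $P(x)=\max_{y\in\mathcal Y}F(x,y)$. The gap is the sum of two nonnegative terms, the *primal error* and the *dual error*:

$$
\operatorname{Gap}(\hat x,\hat y)=\big[P(\hat x)-F^*\big]+\big[F^*-\min_{x\in\mathcal X}F(x,\hat y)\big].
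$$

The *minimax gap* $\mathcal G$ is the infimum over methods of the supremum of $\mathbb E\operatorname{Gap}$ over all instances, in all dimensions, that satisfy Assumption 2.1.

**Notation.** Write $N_x=N_f$, $N_y=N_g$ and $c=LR_xR_y$. For $q\in\{x,y\}$, put

$$
a_q=\frac{1+3\nu_q}{2},\quad \tau_q=\frac{D_q}{R_q},\quad h_q=H_qR_q^{1+\nu_q},\quad e_q=\frac{h_q}{N_q^{a_q}},\quad s_q=\frac{\sigma_qR_q}{\sqrt{N_q}}.
$$

Thus $e_q+s_q$ is the error of minimizing one function alone. The interaction between the oracles enters through

$$
\Lambda_q=\min\{e_x+e_y+s_x+s_y,\;c,\;h_q\},\qquad
\Phi_q=\min\{e_q,c\}^{\frac1{1+\nu_q}}\,\Lambda_q^{\frac{\nu_q}{1+\nu_q}}.
$$

Since $e_q\le h_q$, we have

$$
\min\{e_q,c\}\le\Phi_q\le\Lambda_q.\tag{2}
$$

Finally, define

$$
\begin{aligned}
E_P&=e_x+s_x+\tau_y\big(\Phi_y+\min\{s_y,c\}+c/N_B\big),\\
E_D&=e_y+s_y+\tau_x\big(\Phi_x+\min\{s_x,c\}+c/N_B\big).
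\end{aligned}\tag{3}
$$

## 3 Anchored Sliding

### 3.1 Sliding on Prescribed Radii

We use the following rescaled form of the guarantee of Nguyen and Gasnikov (2026).

**Lemma 3.1.** *Let $\mathcal U\subseteq\mathcal X$ and $\mathcal V\subseteq\mathcal Y$ be closed convex sets that contain the origin and lie in centered balls of radii $\rho_x,\rho_y$. With a quarter of each budget, recursive sliding returns a point whose expected gap on $\mathcal U\times\mathcal V$ is at most an absolute constant times*

$$
\sum_{q\in\{x,y\}}\Big(\frac{H_q\rho_q^{1+\nu_q}}{N_q^{a_q}}+\frac{\sigma_q\rho_q}{\sqrt{N_q}}\Big)+\frac{L\rho_x\rho_y}{N_B}.
$$

*When it minimizes $f$ over $\mathcal U$ alone, or $g$ over $\mathcal V$ alone, only the terms of that function remain.*

### 3.2 The Anchored Method

For an anchor $y_0\in\mathcal Y$ and $t\in(0,1]$, define

$$
g_t(y)=g(y_0)+\frac{g(y_0+t(y-y_0))-g(y_0)}{t},\qquad
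F_t(x,y)=f(x)+\langle y,\mathbf Bx\rangle-g_t(y).
$$

Borodich et al. (2025) use this affine rescaling inside each sliding step. We use it once, to replace $g$ by a smoother minorant.

By optimality of $y^*$, there is $g'(y^*)\in\partial g(y^*)$ such that

$$
\langle\mathbf Bx^*-g'(y^*),\,y-y^*\rangle\le0\qquad\text{for all }y\in\mathcal Y.\tag{4}
$$

Let $V(y_0)=g(y_0)-g(y^*)-\langle g'(y^*),y_0-y^*\rangle$.

**Lemma 3.2.** *The function $g_t$ is convex, satisfies $g_t\le g$, and is $(\nu_y,t^{\nu_y}H_y)$-Hölder on $\mathcal Y$. Moreover,*

$$
\max_{y\in\mathcal Y}F_t(x^*,y)\le F^*+(t^{-1}-1)V(y_0).
$$

A more accurate anchor therefore permits a smaller $t$, which saves calls to $g$. Computing such an anchor may cost calls to $f$.

Let $\mathcal X_R,\mathcal Y_R$ be the intersections of $\mathcal X,\mathcal Y$ with the centered balls of radii $R_x,R_y$. Each run below is the method of Lemma 3.1.

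**Algorithm 1 (Anchored sliding, primal half).**

1. If $e_y+s_y>c$, run on $\min_{\mathcal X_R}f$ and return the output.
2. Choose the anchor by the first rule that applies:
   - if $\Lambda_y=h_y$, set $y_0=0$;
   - if $\Lambda_y=c$, let $y_0$ be the output of a run on $\min_{\mathcal Y_R}g$;
   - otherwise, let $y_0$ be the $y$-block of a run on $F$ over $\mathcal X_R\times\mathcal Y_R$.
3. Set $t=\min\{1,\ \tau_y^{-1}(\Lambda_y/e_y)^{1/(1+\nu_y)}\}$.
4. Return the $x$-block of a run on $F_t$ over $\mathcal X_R\times\mathcal Y$.

The dual half is the same procedure applied to $\min_y\max_x\{-F(x,y)\}$. The two halves use at most four runs, so they respect the budgets.

**Theorem 3.3.** *Under Assumption 2.1, the output of Algorithm 1 has expected primal error $\lesssim E_P$. The output of the dual half has expected dual error $\lesssim E_D$. For exact oracles, both procedures are deterministic and use no function values.*

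The proofs for this section are in Appendix A.

## 4 Bilinear Saddle-Point Problem

The guarantee of Theorem 3.3 cannot be improved for any choice of parameters or budgets.

**Theorem 4.1.** *For exact oracles and the class of Assumption 2.1,*

$$
\mathcal G\asymp E_P+E_D=e_x+e_y+\tau_x\Phi_x+\tau_y\Phi_y+\frac{L(R_xD_y+R_yD_x)}{N_B},
$$

*where*

$$
\Phi_q=\min\{e_q,c\}^{\frac1{1+\nu_q}}\min\{e_x+e_y,\,c,\,h_q\}^{\frac{\nu_q}{1+\nu_q}}.
$$

*More precisely, every randomized method has an instance with expected primal error $\gtrsim E_P$ and an instance with expected dual error $\gtrsim E_D$.*

The proof is in Appendices B and C. The bounds involving $N_f$ and $N_g$ hold even if the method knows $\mathbf B$. In those instances the sets are balls, the saddle point is interior, and both functions are Hölder on the whole space.

If $R_x=D_x$ and $R_y=D_y$, then (2) reduces the formula to $e_x+e_y+c/N_B$. The bounds of Nguyen and Gasnikov, with the two blocks rescaled, are therefore optimal when nothing is known about the initial distance.

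To describe the general case, assume by symmetry that $\tau_x\le\tau_y$, and define $\mathsf N_f,\mathsf N_g,\mathsf N_B$ by Table 1.

| Oracle | Sliding on the whole domain | Optimal for this oracle alone |
|---|---|---|
| $f'$ | $(H_xD_x^{1+\nu_x}/\varepsilon)^{1/a_x}$ | $\mathsf N_f=(H_xR_x^{\nu_x}D_x/\varepsilon)^{1/a_x}$ |
| $g'$ | $(H_yD_y^{1+\nu_y}/\varepsilon)^{1/a_y}$ | $\mathsf N_g=(H_yR_y^{\nu_y}D_y/\varepsilon)^{1/a_y}$ |
| $\mathbf B,\mathbf B^\top$ | $LD_xD_y/\varepsilon$ | $\mathsf N_B=LR_xD_y/\varepsilon$ |

*Table 1: Orders of the oracle counts under the assumptions of Corollary 4.2. The first two entries in the last column need not be attainable together.*

**Corollary 4.2.** *There are absolute constants $\theta,k,K>0$ with the following property. Let the oracles be exact, let $\tau_x\le\tau_y$, and let $0<\varepsilon<\theta LD_xR_y$. Consider the conditions*

$$
N_f\ge\kappa\,\mathsf N_f,\qquad N_g\ge\kappa\,\mathsf N_g,\qquad N_B\ge\kappa\,\mathsf N_B,\tag{5}
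$$

$$
\frac{N_g}{\mathsf N_g}\ge\kappa\,\min\left\{\mathsf N_g,\ \Big(\frac{\tau_y}{\tau_x}\Big)^{1/a_y}\Big(\frac{\mathsf N_f}{N_f}\Big)^{a_x/a_y}\right\}^{\nu_y}.\tag{6}
$$

*If $\mathcal G\le\varepsilon$, they hold with $\kappa=k$. If they hold with $\kappa=K$, then $\mathcal G\le\varepsilon$.*

The proof is in Appendix D. The matrix-vector count always separates from the other two. The gradient counts separate when $\tau_x\asymp\tau_y$ or $\nu_y=0$, because (6) then follows from (5) up to constants. In general, a method with $N_f\asymp\mathsf N_f$ needs

$$
N_g\gtrsim\mathsf N_g\cdot\min\big\{\mathsf N_g,\ (\tau_y/\tau_x)^{1/a_y}\big\}^{\nu_y},
$$

which can be as large as $\mathsf N_g^{1+\nu_y}$.

**An explicit frontier.** Let $H_x=H_y=L=R_x=D_x=D_y=1$ and $\nu_y>0$. Take $R_y=\varepsilon^{1/(1+\nu_y)}$, with $\varepsilon$ small enough that $\varepsilon<\theta R_y$. Conditions (5) and (6) become $N_B\gtrsim1/\varepsilon$ and

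$$
N_f^{a_x}\gtrsim\varepsilon^{-1},\qquad N_g^{a_y}\gtrsim\varepsilon^{-1/(1+\nu_y)},\qquad N_f^{\nu_ya_x}N_g^{a_y}\gtrsim\varepsilon^{-(1+\nu_y)}.
$$

The number of calls to $g'$ thus depends on the Hölder exponent of $f$. For $\nu_x=\nu_y=1$, the optimal pairs form the curve $N_fN_g\asymp1/\varepsilon$ from $(\varepsilon^{-1/2},\varepsilon^{-1/2})$ to $(\varepsilon^{-3/4},\varepsilon^{-1/4})$. Sliding on the whole domain attains the first endpoint, and Algorithm 1 attains every point of the curve.

### 4.1 Stochastic oracle setting

**Theorem 4.3.** *Let the function oracles be stochastic with variances at most $\sigma_x^2,\sigma_y^2$, and let the matrix products be exact. For the class of Assumption 2.1, $\mathcal G\asymp E_P+E_D$, with $E_P,E_D$ given by (3).*

The proof is in Appendix E. Consider the smooth example above with $\sigma_x=1$ and $\sigma_y=0$. The conditions on the function oracles become

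$$
N_f\gtrsim\varepsilon^{-2},\qquad N_g\gtrsim\varepsilon^{-1/4},\qquad N_f^{1/4}N_g\gtrsim\varepsilon^{-1}.
$$

Reaching the smallest number of exact calls to $g'$ then takes order $\varepsilon^{-3}$ samples of $f'$, although order $\varepsilon^{-2}$ samples suffice otherwise.

## 5 Conclusions

We determined, up to absolute constants, the minimax gap of Hölder-smooth bilinear problems with three oracle budgets and known initial distances. A good starting point improves the sliding bounds. When it is much better in one block than in the other, the two gradient oracles can no longer always be optimized independently. Our results concern high-dimensional convex–concave problems on bounded sets. Fixed dimension, unknown distances and the partially strongly convex regime are not covered.

## A Proof of Theorem 3.3

**Proof of Lemma 3.1.** Theorem 3.5 and Corollary K.9 of Nguyen and Gasnikov (2026) give the following statement for at most three components. Let $\mathcal Z\ni0$ be closed and convex, with $\|z\|_{\mathbf P}^2\le\Omega$ on $\mathcal Z$. Let $p_i$ be convex and $(\nu_i,H_i)$-Hölder with oracle variance $\sigma_i^2$, and let $Q_i$ be monotone and $M_i$-Lipschitz. All constants refer to $\|\cdot\|_{\mathbf P}$ and its dual norm. Let each positive integer $A_i$ divide the next. With $A_i$ calls to $p_i'$ and $2A_i$ calls to $Q_i$, their method returns $\hat z$ such that

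$$
\mathbb E\sup_{z\in\mathcal Z}\sum_i\big[p_i(\hat z)-p_i(z)+\langle Q_i(z),\hat z-z\rangle\big]
\lesssim\sum_i\Big(\frac{H_i\Omega^{(1+\nu_i)/2}}{A_i^{(1+3\nu_i)/2}}+\frac{M_i\Omega}{A_i}+\frac{\sigma_i\sqrt\Omega}{\sqrt{A_i}}\Big).
$$

Take $\mathbf P=\operatorname{diag}(\rho_x^{-2}\mathbf I,\rho_y^{-2}\mathbf I)$ and $\Omega=2$. Use the components $f$, $g$ and $Q(x,y)=(\mathbf B^\top y,-\mathbf Bx)$. The supremum above is then the gap. The Hölder constants are $H_q\rho_q^{1+\nu_q}$, the noise levels are $\sigma_q\rho_q$, and $Q$ is $L\rho_x\rho_y$-Lipschitz. Round $N_f/4$, $N_g/4$ and $N_B/16$ down to powers of two, and sort them to obtain the $A_i$. A single function is the one-component case. ∎

**Proof of Lemma 3.2.** Convexity of $g$ gives $g_t\le g$. The Hölder bound follows from $\partial g_t(y)=\partial g(y_0+t(y-y_0))$ and convexity of $\mathcal Y$. Let $\lambda(y)=g(y^*)+\langle g'(y^*),y-y^*\rangle$. Since $\lambda$ is affine and $\lambda\le g$,

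$$
g_t(y)\ge(1-t^{-1})g(y_0)+t^{-1}\big[(1-t)\lambda(y_0)+t\lambda(y)\big]=\lambda(y)-(t^{-1}-1)V(y_0).
$$

By (4), $f(x^*)+\langle y,\mathbf Bx^*\rangle-\lambda(y)\le F^*$ on $\mathcal Y$. The last claim follows. ∎

**Proof of Theorem 3.3.** By symmetry it suffices to treat the primal half. Write $\nu=\nu_y$ and $\tau=\tau_y$.

*Step 1: the case $e_y+s_y>c$.* The function $P-f$ is $LD_y$-Lipschitz, and $\|\hat x-x^*\|\le2R_x$. Hence

$$
\mathbb E\,P(\hat x)-F^*\le\mathbb E f(\hat x)-f(x^*)+2\tau c\lesssim e_x+s_x+\tau c.
$$

By (2), $\Phi_y+\min\{s_y,c\}\ge c$, so this bound is $\lesssim E_P$. From now on $e_y+s_y\le c$. In particular, $\Lambda_y\ge e_y$ and $\Phi_y=e_y^{1/(1+\nu)}\Lambda_y^{\nu/(1+\nu)}$.

*Step 2: the anchor.* We claim that

$$
\mathbb E\,V(y_0)\lesssim\Lambda_y+c/N_B.\tag{7}
$$

For the first rule, $V(0)\le\langle g'(y^*)-g'(0),y^*\rangle\le h_y$. For the other two rules, (4) gives

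$$
V(y_0)\le F^*-F(x^*,y_0)=g(y_0)-g(y^*)-\langle\mathbf Bx^*,y_0-y^*\rangle.
$$

Under the second rule, the right side has expectation $\lesssim e_y+s_y+c\le2c$. Under the third rule, let $(\bar x,y_0)$ be the output of the run. Its gap on $\mathcal X_R\times\mathcal Y_R$ is at least $F(\bar x,y^*)-F(x^*,y_0)\ge F^*-F(x^*,y_0)$. Lemma 3.1 now gives (7).

*Step 3: the final run.* Condition on $y_0$. One call to $g$ provides one call to $g_t$, with the same variance. Let $\operatorname{Gap}_t$ be the gap of $F_t$ on $\mathcal X_R\times\mathcal Y$ at the output $(\hat x,\tilde y)$. By Lemma 3.2,

$$
P(\hat x)\le\max_{y\in\mathcal Y}F_t(\hat x,y)\le\operatorname{Gap}_t+F_t(x^*,\tilde y)\le\operatorname{Gap}_t+F^*+(t^{-1}-1)V(y_0).
$$

Lemma 3.1 and (7) yield

$$
\mathbb E\,P(\hat x)-F^*\lesssim e_x+s_x+\tau s_y+\frac{\tau c}{N_B}+t^\nu\tau^{1+\nu}e_y+(t^{-1}-1)\Big(\Lambda_y+\frac c{N_B}\Big).
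$$

The choice of $t$ gives $t^\nu\tau^{1+\nu}e_y\le\tau\Phi_y$ and $t^{-1}\le\tau$. Either $t=1$ or $\Lambda_y/t=\tau\Phi_y$. In both cases the right side is $\lesssim E_P$. ∎

## B Gated Chains

Fix one block and omit its index from $\nu,a,H,R,D,e,h,N$. Put $n=N+1$, and write $z=(z',z'')\in\mathbb R^{nm}\times\mathbb R^m$. Let $v_1,\dots,v_n\in\mathbb R^{nm}$ be orthonormal, and set $v=-n^{-1/2}\sum_iv_i$. Let $u\in\mathbb R^m$ be a unit vector.

The construction has three parameters: a depth $\Delta>0$, a slope $\eta>0$, and a multiple $w$ of $u$. Set $G=\eta\sqrt n$ and $\delta=\Delta/(6nG)$. For $1\le k\le n$, define

$$
M_k(z)=\max\Big\{\max_{i\le k}\big(\langle v_i,z'\rangle-4i\delta\big),\ \|z\|-2D\Big\},\qquad
\phi_k(z)=G\min_p\Big\{M_k(p)+\frac{\|p-z\|^2}{2\delta}\Big\}.
$$

Each $M_k$ is convex and $1$-Lipschitz. The standard properties of the Moreau envelope give the following facts.

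- The function $\phi_k$ is convex, and $G(M_k-\delta/2)\le\phi_k\le GM_k$.
- Its gradient has norm at most $G$ and is $(G/\delta)$-Lipschitz.
- The minimizer $p$ lies within distance $\delta$ of $z$. Hence, if $M_k=M_n$ on that closed ball, then $\phi_k$ and $\phi_n$ have the same value and gradient at $z$.

Let $\psi(s)$ equal $0$ for $s\le0$, $s^2/2$ for $0\le s\le1$, and $s-1/2$ for $s\ge1$. With $\phi=\phi_n$ and $\ell(z)=\langle w,z''\rangle-2\Delta$, the *gated chain* is

$$
\Psi[\eta,w](z)=\phi(z)+\Delta\,\psi\Big(\frac{\ell(z)-\phi(z)}{\Delta}\Big).
$$

Call $z$ *$k$-blind* if $|\langle u,z''\rangle|\le\gamma\|z\|$ and $|\langle v_i,z'\rangle|\le\gamma\|z\|$ for all $i\ge k$. Here $\gamma>0$ is any number, independent of $m$, such that

$$
\gamma\le\tfrac12,\qquad4\gamma D\le\delta,\qquad4\gamma D\|w\|\le\Delta,\qquad2\gamma\|w\|\le G.\tag{8}
$$

**Lemma B.1.** *Suppose that*

$$
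32(\eta R)^{1+\nu}\le e\Delta^\nu,\qquad4(\|w\|R)^{1+\nu}\le h\Delta^\nu.\tag{9}
$$

*Then $\Psi=\Psi[\eta,w]$ has the following properties.*

**(a)** *It is convex, differentiable and $(\nu,H)$-Hölder on the whole space.*

**(b)** *Let $z=(rv,z'')$ with $r\ge0$ and $\|z\|\le D$. Then $\Psi(z)\le\max\{-\eta r,\langle w,z''\rangle\}$. If also $\eta r+\langle w,z''\rangle\ge3\Delta$, then $\Psi(z)=\langle w,z''\rangle-\frac52\Delta$ and $\nabla\Psi(z)=(0,w)$.*

**(c)** *If $z$ is $k$-blind, then $\Psi(z)=\phi_k(z)\ge-\Delta$ and $\nabla\Psi(z)=\nabla\phi_k(z)$.*

**Proof.** (a) The map $(s,s')\mapsto s+\Delta\psi((s'-s)/\Delta)$ is convex and nondecreasing in both arguments, so $\Psi$ is convex. Its gradient is

$$
\nabla\Psi=(1-\pi)\nabla\phi+\pi\,(0,w),\qquad\pi=\psi'\big((\ell-\phi)/\Delta\big)\in[0,1].
$$

Consider two points at distance $d$. Between them, $\nabla\phi$ changes by at most

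$$
\min\{Gd/\delta,\,2G\}\le2G(d/\delta)^\nu\le12n^\nu G^{1+\nu}\Delta^{-\nu}d^\nu.
$$

The weight $\pi$ changes by at most

$$
\min\{1,(G+\|w\|)d/\Delta\}\le\big((G+\|w\|)d/\Delta\big)^\nu.
$$

Since $n^\nu G^{1+\nu}=n^a\eta^{1+\nu}$, the Hölder constant is at most

$$
\Delta^{-\nu}\big[12n^\nu G^{1+\nu}+(G+\|w\|)^{1+\nu}\big]\le\Delta^{-\nu}\big[14n^a\eta^{1+\nu}+2\|w\|^{1+\nu}\big].
$$

For $N\ge16$ we have $14n^a\le16N^a$. By (9), the last expression is at most $H/2+H/2$.

(b) We have $M_n(z)\le\max\{-r/\sqrt n,-D\}=-r/\sqrt n$, so $\phi(z)\le-\eta r$. The first claim follows from $\Psi\le\max\{\phi,\ell\}$. Under the additional condition, $\ell(z)-\phi(z)\ge\Delta$. Then $\pi=1$ and $\Psi(z)=\ell(z)-\Delta/2$.

(c) Let $\|p-z\|\le\delta$ and $i>k$. Suppose first that $\|z\|\le4D$. By (8), $|\langle v_j,p'\rangle|\le2\delta$ for all $j\ge k$. Therefore

$$
\langle v_i,p'\rangle-4i\delta\le-2\delta-4k\delta\le\langle v_k,p'\rangle-4k\delta.
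$$

Moreover, $\phi(z)\ge-G(4n+\frac32)\delta\ge-\Delta\ge\ell(z)$.

Now suppose that $\|z\|>4D$. Then

$$
\langle v_i,p'\rangle-4i\delta\le\tfrac12\|z\|-\delta\le\|p\|-2D.
$$

Moreover, $\phi(z)\ge\frac G2\|z\|-\Delta\ge\ell(z)$.

In both cases $M_n=M_k$ on the ball of radius $\delta$ around $z$. Also $\phi(z)\ge-\Delta$, and $\psi$ and $\psi'$ vanish at $(\ell(z)-\phi(z))/\Delta$. ∎

## C Proof of Theorem 4.1

The upper bound is Theorem 3.3. By symmetry, it remains to prove the lower bound for the primal error. We treat the terms $e_x$, $\tau_y\Phi_y$ and $\tau_yc/N_B$ in turn. In each case we average over a distribution of instances, so some fixed instance attains the bound.

### C.1 The Function Oracles

**Step 1: the instances.** Let $\mathcal X,\mathcal Y$ be the balls of radii $D_x,D_y$. Write $x=(x',x'')$ and $y=(y',y'')$ as in Appendix B, with the same $m$ in both blocks. Denote the two gated chains by $\Psi_x,\Psi_y$, and their vectors $v$ by $v_x,v_y$.

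Draw $u$ uniformly from the standard basis of $\mathbb R^m$. In each chain, draw $v_i$ uniformly from the standard basis vectors in the $i$th group of $m$ coordinates. All draws are independent. The two chains share the vector $u$ and the depth $\Delta$.

Set

$$
\theta_0=\frac1{4608},\qquad\bar e=\min\{e_y,c\},\qquad\Lambda'=\min\{e_x,c,h_y\},
$$

$$
\omega_q=\frac{6\Delta}{R_q},\qquad\beta=\frac{12\Delta}{R_xR_y},\qquad\eta=\frac1{R_y}\Big(\frac{e_y\Delta^{\nu_y}}{32}\Big)^{\frac1{1+\nu_y}}.
$$

We use three families. In family I, $\mathbf B=0$. In families II and III, $\mathbf Bx=(0,\beta x'')$.

| | $\Delta$ | $f$ | $g$ | $x^*$ | $y^*$ | $F^*$ |
|---|---|---|---|---|---|---|
| I | $\theta_0e_x$ | $\Psi_x[\omega_x,0]$ | $0$ | $\frac{R_x}2(v_x,0)$ | $0$ | $-\frac52\Delta$ |
| II | $\theta_0\bar e$ | $0$ | $\Psi_y[\omega_y,\omega_yu]$ | $\frac{R_x}2(0,u)$ | $\frac{R_y}2(v_y,0)$ | $\frac52\Delta$ |
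| III | $\theta_0\Lambda'$ | $\Psi_x[2\omega_x,-\omega_xu]$ | $\Psi_y[\eta,\omega_yu]$ | $\frac{R_x}2(v_x,u)$ | $\frac{R_y}2(0,u)$ | $-3\Delta$ |

The first condition in (9) holds for every slope at most $2\omega_q$ when $\Delta\le\theta_0e_q$, because $32\cdot12^2=4608$. For $g$ in family III it holds by the definition of $\eta$. The second condition holds for $\|w\|\le\omega_q$ when $144\Delta\le h_q$, which is true in every case. In families II and III we also have $\beta\le L$.

At each listed point, the chain slope times $r$, plus $\langle w,z''\rangle$, equals $3\Delta$. Lemma B.1(b) therefore gives the values and gradients there. Since $\beta R_x/2=\omega_y$ and $\beta R_y/2=\omega_x$, we obtain

$$
\nabla f(x^*)+\mathbf B^\top y^*=0,\qquad\nabla g(y^*)=\mathbf Bx^*.
$$

The listed points are thus saddle points, and Assumption 2.1 holds. In family III, for example,

$$
f(x^*)=-\tfrac{11}2\Delta,\qquad\langle y^*,\mathbf Bx^*\rangle=3\Delta,\qquad g(y^*)=\tfrac12\Delta.
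$$

**Step 2: the direction $u$ stays hidden.** Choose $\gamma$ that satisfies (8) for each chain and also

$$
\gamma D_x(\beta D_y+\omega_x)\le\Delta/2.\tag{10}
$$

Consider an auxiliary run of the method in which the $k$th call to each chain is answered using that chain's $\phi_k$. Treat $\hat x$ as query number $N_f+1$ in the $x$-block.

The answers in this run never involve $u$. Before the $k$th call to a chain, they do not involve that chain's vectors $v_k,\dots,v_n$ either. The $k$th query is therefore independent of all these vectors.

If $z$ is independent of $v_i$, then the conditional mean of $\langle v_i,z'\rangle^2$ given $z$ is at most $\|z\|^2/m$. Hence

$$
\Pr\big(|\langle v_i,z'\rangle|>\gamma\|z\|\big)\le\frac1{\gamma^2m},
$$

and the same bound holds for $u$. The number of pairs of queries and vectors does not depend on $m$. For large $m$, a union bound shows that with probability at least $3/4$, every $k$th query to a chain is $k$-blind and $|\langle u,\hat x''\rangle|\le\gamma D_x$.

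On this event, Lemma B.1(c) and induction over the calls show that the true run equals the auxiliary run. If $f$ is a chain, we also obtain $f(\hat x)\ge-\Delta$. The primal error is always nonnegative, so it suffices to bound it on this event.

**Step 3: the error.** In family I, $P(\hat x)-F^*\ge\frac32\Delta\gtrsim e_x$.

In families II and III, use the test point

$$
y^\dagger=\frac{D_y}{\sqrt2}(v_y,-u)\in\mathcal Y.
$$

By (10), $\langle y^\dagger,\mathbf B\hat x\rangle\ge-\Delta/2$. Lemma B.1(b) bounds $g(y^\dagger)$ from above. In family II this gives

$$
P(\hat x)-F^*\ge\frac{\omega_yD_y}{\sqrt2}-3\Delta\ge\tau_y\Delta\gtrsim\tau_y\bar e.\tag{11}
$$

In family III, $f(\hat x)+\langle y^\dagger,\mathbf B\hat x\rangle\ge-\frac32\Delta\ge F^*$. Hence

$$
P(\hat x)-F^*\ge\frac{D_y}{\sqrt2}\min\{\eta,\omega_y\}\gtrsim\tau_y\min\Big\{e_y^{\frac1{1+\nu_y}}(\Lambda')^{\frac{\nu_y}{1+\nu_y}},\ \Lambda'\Big\}.\tag{12}
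$$

Finally, $\Lambda_y\le\bar e+\Lambda'$. If $\Lambda'\le\bar e$, then $\Phi_y\le2\bar e$, and (11) gives error $\gtrsim\tau_y\Phi_y$. Otherwise

$$
\Phi_y\le2\,\bar e^{\frac1{1+\nu_y}}(\Lambda')^{\frac{\nu_y}{1+\nu_y}},
$$

which is at most twice the minimum in (12). Again the error is $\gtrsim\tau_y\Phi_y$.

### C.2 The Coupling Oracle

Let $n=N_B+2$. The vectors $x,y$ now have $n$ blocks in $\mathbb R^m$, with $m>n$, and the sets are again balls of radii $D_x,D_y$. Draw independent Haar orthogonal matrices $Q_2,\dots,Q_n$, and define

$$
(\mathbf Bx)_1=\tfrac L2x_1,\qquad(\mathbf Bx)_k=\tfrac L2(x_k-Q_kx_{k-1})\quad(k\ge2).
$$

Then $\|\mathbf B\|\le L$. Fix a unit vector $w_1$, and put $w_k=Q_kw_{k-1}$ and $\alpha=R_x/\sqrt n$. Take $f=0$ and $g(y)=\langle b,y\rangle$, where $b=(\frac L2\alpha w_1,0,\dots,0)$.

The pair $x^*=\alpha(w_1,\dots,w_n)$, $y^*=0$ is a saddle point with $\|x^*\|=R_x$ and $F^*=0$. We have $P(x)=D_y\|\mathbf Bx-b\|$. The inner product of $\mathbf B\hat x-b$ with $(w_1,\dots,w_n)$ telescopes, which gives

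$$
P(\hat x)\ge\frac{LD_y}{2\sqrt n}\big(\alpha-\langle w_n,\hat x_n\rangle\big).\tag{13}
$$

We show that $\mathbb E\langle w_n,\hat x_n\rangle\to0$ as $m\to\infty$, uniformly over methods.

Fix the random seed of the method. A product with $\mathbf B$ is determined by one product with each $Q_k$, and a product with $\mathbf B^\top$ by one product with each $Q_k^\top$. Reveal all these products. By adding queries if necessary, we may assume that there are exactly $N_B$ rounds and that, after round $j$, each $Q_k$ is known on a subspace $S_k^j$ of dimension $j$.

By invariance of Haar measure and induction on $j$, the matrices remain independent given the history. Each is conditionally a Haar isometry from $(S_k^j)^\perp$ onto $(Q_kS_k^j)^\perp$. Its conditional mean is therefore $A_k^j=Q_k\Pi_{S_k^j}$, where $\Pi$ denotes orthogonal projection. The conditional mean of $w_k$ is

$$
\mu_k^j=A_k^j\cdots A_2^jw_1,\qquad\mu_1^j=w_1.
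$$

Write $A_i^j=A_i^{j-1}+r_iq_i^\top$, where $q_i\perp S_i^{j-1}$ is a unit vector and $r_i=Q_iq_i$. Telescoping the product gives

$$
\mu_k^j-\mu_k^{j-1}=\sum_{i=2}^kA_k^j\cdots A_{i+1}^j\,r_i\,\langle q_i,\mu_{i-1}^{j-1}\rangle.
$$

The term with $i=k$ has norm at most $\|\mu_{k-1}^{j-1}\|$. For $i<k$ there are two cases.

- If round $j$ uses $\mathbf B$, then $S_{i+1}^j$ is determined before the answer, and $r_i$ is uniform on the unit sphere of a subspace of dimension $m-j+1$. Hence $\mathbb E\|A_{i+1}^jr_i\|^2\le j/(m-j+1)$.
- If round $j$ uses $\mathbf B^\top$, then $q_i$ is uniform on such a sphere. Hence $\mathbb E\langle q_i,\mu_{i-1}^{j-1}\rangle^2\le1/(m-j+1)$.

All other factors have norm at most one, so

$$
\mathbb E\|\mu_k^j\|\le\mathbb E\|\mu_k^{j-1}\|+\mathbb E\|\mu_{k-1}^{j-1}\|+n\sqrt{n/(m-n)}.
$$

Since $\mu_k^0=0$ for $k\ge2$, induction on $j$ shows that $\mathbb E\|\mu_k^j\|\to0$ whenever $k\ge j+2$. In particular,

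$$
|\mathbb E\langle w_n,\hat x_n\rangle|\le D_x\,\mathbb E\|\mu_n^{N_B}\|\to0.
$$

For large $m$, (13) gives $\mathbb E\,P(\hat x)\ge LR_xD_y/(4n)\gtrsim\tau_yc/N_B$. This completes the proof of Theorem 4.1. ∎

## D Proof of Corollary 4.2

Write $\nu=\nu_y$ and $E=E_P+E_D$. Consider the four quantities

$$
T_1=\tau_xe_x,\qquad T_2=\tau_ye_y,\qquad T_3=\frac{\tau_yc}{N_B},\qquad T_4=\tau_ye_y^{\frac1{1+\nu}}\min\{e_x,h_y\}^{\frac\nu{1+\nu}}.
$$

By (2) and $\tau_x\le\tau_y$, we have $\tau_x\Phi_x\le T_1+T_2$. Since $\Lambda_y\le e_y+\min\{e_x,h_y\}$, we also have $\tau_y\Phi_y\le T_2+T_4$. Thus $E\le3\sum_iT_i$.

Let $\theta$ be an absolute constant with $\mathcal G\ge\theta E$, and suppose that $\mathcal G\le\varepsilon<\theta\tau_xc$. Then $E<\tau_xc$, so (2) forces $e_x<c$ and $e_y<c$. It follows that $\tau_x\Phi_x\ge T_1$ and $\tau_y\Phi_y\ge\max\{T_2,T_4\}$. Hence $T_i\le E\le\varepsilon/\theta$ for every $i$.

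Up to absolute constants, $\mathcal G\le\varepsilon$ is therefore equivalent to $T_i\lesssim\varepsilon$ for all $i$. These are conditions (5) and (6), because

$$
\frac{T_1}\varepsilon=\Big(\frac{\mathsf N_f}{N_f}\Big)^{a_x},\qquad\frac{T_2}\varepsilon=\Big(\frac{\mathsf N_g}{N_g}\Big)^{a_y},\qquad\frac{T_3}\varepsilon=\frac{\mathsf N_B}{N_B},
$$

$$
\Big(\frac{T_4}\varepsilon\Big)^{1+\nu}=\Big(\frac{\mathsf N_g}{N_g}\Big)^{a_y}\min\Big\{\frac{\tau_y}{\tau_x}\Big(\frac{\mathsf N_f}{N_f}\Big)^{a_x},\ \mathsf N_g^{a_y}\Big\}^\nu.
$$

The constants remain absolute since $a_x,a_y\in[\frac12,2]$. ∎

## E Proof of Theorem 4.3

The upper bound is Theorem 3.3. Exact gradients are admissible stochastic answers, so the bounds of Appendix C remain valid. We add three families.

Consider a linear function $\langle w,z''\rangle$ with $w=\pm\omega_qu$. Its *rare-event oracle* returns $(0,4N_qw)$ with probability $1/(4N_q)$ and zero otherwise, using independent coins. This oracle is unbiased. Its variance is at most $4N_q\omega_q^2$, which is at most $\sigma_q^2$ when $12\Delta\le s_q$.

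Put $\bar s=\min\{s_y,c\}$ and $\Lambda''=\min\{s_x,c,h_y\}$. Keep the definitions of $\omega_q,\beta,\eta$ from Appendix C.1. In family IV, $\mathbf B=0$ and $\mathcal X$ is the ball of radius $R_x$. In families V and VI, the sets and the matrix are as in family III. Each nonzero linear function has the rare-event oracle, and we omit any family with $\Delta=0$.

| | $\Delta$ | $f$ | $g$ | $x^*$ | $y^*$ | $F^*$ |
|---|---|---|---|---|---|---|
| IV | $\theta_0s_x$ | $-\omega_x\langle u,x''\rangle$ | $0$ | $R_x(0,u)$ | $0$ | $-6\Delta$ |
| V | $\theta_0\bar s$ | $0$ | $\omega_y\langle u,y''\rangle$ | $\frac{R_x}2(0,u)$ | $0$ | $0$ |
| VI | $\theta_0\Lambda''$ | $-\omega_x\langle u,x''\rangle$ | $\Psi_y[\eta,\omega_yu]$ | $\frac{R_x}2(0,u)$ | $\frac{R_y}2(0,u)$ | $-\frac12\Delta$ |

In family IV, $x^*$ minimizes $f$ over $\mathcal X$. In families V and VI, the gradient equations and the parameter conditions follow as in Step 1 of Appendix C.1.

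In the auxiliary run of Step 2, let the rare-event oracle always answer zero. With probability at least $3/4$, all its true answers are also zero. Thus, with probability at least $1/2$, the two runs coincide and $|\langle u,\hat x''\rangle|\le\gamma D_x$. On this event, (10) gives

$$
f(\hat x)+\langle y^\dagger,\mathbf B\hat x\rangle\ge-\Delta/2.
$$

The primal error is then at least $5\Delta\gtrsim s_x$ in family IV. In family V it is at least $\omega_yD_y/\sqrt2-\Delta/2\gtrsim\tau_y\bar s$. In family VI it is at least $D_y\min\{\eta,\omega_y\}/\sqrt2$, which gives (12) with $\Lambda''$ in place of $\Lambda'$.

It remains to recover the term $\tau_y\Phi_y$. We have

$$
\Lambda_y\le4\max\{\bar e,\bar s,\Lambda',\Lambda''\}.
$$

If the maximum is $\bar e$ or $\bar s$, then (2) and family II or V give error $\gtrsim\tau_y\Phi_y$. If it is $\Lambda'$ or $\Lambda''$, then (12) for family III or VI gives the same bound.

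Every term of $E_P$ is now a lower bound on the worst-case expected primal error, up to an absolute constant. The argument for the dual error is symmetric. ∎
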